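\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\cU{{\mathcal U}}
\def\cV{{\mathcal V}}
\def\TV{{\mathrm{TV}}}

\title[Query lower bounds for the delocalization of bias]{Sharp query lower bounds for the delocalization of bias under weak interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lacker and Zhou proved that Langevin Monte Carlo (LMC) has small bias in each coordinate when the interactions in the target are weak. Their bound contains a factor $\log n$ when the Hessian is diagonally dominant at each point, and it is dimension-free under a stronger, uniform condition. We show that no sampling algorithm can avoid the logarithm or the smallness condition. Under pointwise diagonal dominance, sampling a single coordinate to fixed accuracy takes $\Theta(\sqrt{\log n})$ queries to the potential and its derivatives, however weak the interactions are, and LMC is minimax optimal. Under the uniform condition there is a sharp threshold, where the interaction strength equals the convexity constant. Below it, $O(1)$ queries suffice. Above it, there are bounded-degree pairwise models in which one coordinate costs as much as all $n$ of them, namely $\Theta(\log n/\log\log n)$ queries. The main construction hides a linear code in the tails of a product measure.
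\end{abstract}

\maketitle

\section{Introduction}

To sample from a density $\pi\propto e^{-V}$ on $\R^n$, Langevin Monte Carlo (LMC) with step size $h$ iterates
\begin{equation}
X_{(k+1)h}=X_{kh}-h\nabla V(X_{kh})+\sqrt2\,(B_{(k+1)h}-B_{kh}), \label{eq:LMC}
\end{equation}
where $B$ is a Brownian motion. Its invariant law $\pi_h$ differs from $\pi$ by an amount that grows with $n$. Chen, Cheng, Niles-Weed, and Weare \cite{CCNW1} discovered that, for structured potentials, the marginals $\pi_h^u$ and $\pi^u$ on a small set $u\subset[n]$ can nonetheless be close. They named this \emph{delocalization of bias}. It suggests that a few coordinates can be sampled with a number of gradient evaluations that does not depend on the dimension.

Lacker and Zhou \cite{LZ} established delocalization for \emph{weak interactions}, in two forms. Suppose that $\alpha I\le\nabla^2V\le\beta I$, and consider a \emph{pointwise} and a \emph{uniform} bound on the interactions:
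\begin{equation*}
\text{(P)}\quad \max_{i}\,\sup_x\sum_{j\ne i}|\partial_{ij}V(x)|\le\alpha_0,
\qquad\qquad
\text{(U)}\quad \max_{i}\sum_{j\ne i}\sup_x|\partial_{ij}V(x)|\le\alpha_0 .
\end{equation*}
Under (P) with $\alpha_0<\alpha$, \cite[Theorem 1.4]{LZ} gives the Wasserstein bound
\begin{equation}
W_2^2(\pi_h^u,\pi^u)\le C|u|\,h\log(2n). \label{eq:LZ1}
\end{equation}
Their entropy method \cite[Theorem 1.5]{LZ} gives the dimension-free relative entropy bound
\begin{equation}
H(\pi_h^u\,|\,\pi^u)\le C|u|\,h. \label{eq:LZ2}
\end{equation}
This needs a structural hypothesis which, in the strongly log-concave case (with their $\gamma=1$), implies (U) with $\alpha_0<\alpha$. One may ask whether the logarithm, the gap between (P) and (U), and the restriction $\alpha_0<\alpha$ come from the proofs, from LMC, or from the sampling problem.

We show that all three come from the sampling problem. Specifically, we count the queries to $V$ that an arbitrary algorithm needs in order to sample \emph{one} coordinate to fixed accuracy.
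\begin{enumerate}
\item Under (P) with $0<\alpha_0<\alpha$, the number is $\Theta(\sqrt{\log n})$, and LMC attains it. In particular, \eqref{eq:LZ2} is false under (P).
\item Under (U), the number is bounded in $n$ if $\alpha_0<\alpha$ and unbounded if $\alpha_0>\alpha$.
\item For every $\alpha_0>\alpha$, there is a class of bounded-degree pairwise models satisfying (U) for which the number is $\Theta(\log n/\log\log n)$. This is also the cost of sampling the whole vector.
\end{enumerate}

Both lower bounds use many independent coordinates, whose one-dimensional potentials encode strings of signs. A gradient query reads one sign of each string. We draw the strings from one of two laws that agree on every small set of positions, and we let the first coordinate respond to a statistic that separates these laws. Under (P), the statistic can be the maximum of the other coordinates. Under (U) with $\alpha_0>\alpha$, it can be their average, amplified by a power of $n$.

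\subsection{Main results for pointwise weak interactions}

Fix $0<\alpha<\beta$ and $\alpha_0>0$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(\alpha,\beta,\alpha_0)$. Let $\cV_n$ be the set of $V\in C^2(\R^n)$ with $\alpha I\le\nabla^2V\le\beta I$ and $\nabla V(0)=0$, so that the minimizer is known. Let $\cP_n$ and $\cU_n$ be the subsets defined by (P) and (U). Note that $\cU_n\subset\cP_n$.

A \emph{query} at $x\in\R^n$ returns the exact values of $V(x)$, $\nabla V(x)$, and $\nabla^2V(x)$. A \emph{$T$-query algorithm} is a measurable, randomized rule which chooses $T$ queries adaptively and then outputs a real number $Z$. Its computation is unrestricted. Writing $\pi^1$ for the first marginal of $\pi$, we define the minimax error over a class $\cC\subset\cV_n$ by
\[
\cE(T,\cC):=\inf_{T\text{-query algorithms}}\ \sup_{V\in\cC}\ W_2\big(\mathrm{Law}(Z),\pi^1\big).
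\]
Define $\cE_\TV(T,\cC)$ in the same way with the total variation distance. The algorithms behind our upper bounds use only gradients.

\begin{theorem} \label{th:pointwise}
Suppose $0<\alpha_0<\alpha$. There exist $c,C>0$ such that, for $1\le T\le c\sqrt{\log n}$,
\[
c\,\frac{\sqrt{\log n}}{T}\le\cE(T,\cP_n)\le C\,\frac{\sqrt{\log n}}{T},
\qquad \cE_\TV(T,\cP_n)\ge\frac18 .
\]
The upper bound holds for all $T\ge1$ and $n\ge2$. It is attained by LMC started at the origin, with decreasing step sizes.
\end{theorem}

Here $\alpha_0$ and $\beta-\alpha$ may be arbitrarily small. The lower bound therefore applies to targets whose Hessians are everywhere as close as we like to a fixed multiple of the identity, in the $\ell^\infty\to\ell^\infty$ operator norm.

Theorem \ref{th:pointwise} also identifies the worst-case bias of LMC at a fixed step size. Let $W_{2,\ell^\infty}$ denote the quadratic Wasserstein distance built on the $\ell^\infty$ norm.

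\begin{corollary} \label{co:bias}
Suppose $0<\alpha_0<\alpha$. There exist $c,C>0$ such that, for $C/\sqrt{\log n}\le h\le1/\beta$,
\[
c\,h\sqrt{\log n}\le\sup_{V\in\cP_n}W_2(\pi_h^1,\pi^1)\le\sup_{V\in\cP_n}W_{2,\ell^\infty}(\pi_h,\pi)\le\frac{2\beta^{3/2}}{\alpha-\alpha_0}\,h\sqrt{\log(2n)} .
\]
The last inequality holds for all $0<h\le1/\beta$.
\end{corollary}

Thus $h$ can be replaced by $h^2$ in \eqref{eq:LZ1}, but the logarithm must stay, with the same power. A logarithm in $W_{2,\ell^\infty}$ is no surprise, as it appears for the standard Gaussian. The corollary says that a single, prescribed coordinate can suffer all of it. By Talagrand's inequality, $H(\pi_h^1\,|\,\pi^1)$ can exceed $ch^2\log n$, which rules out \eqref{eq:LZ2} on $\cP_n$.

\subsection{Main results for uniformly weak interactions}

Moving the supremum inside the sum removes the dimension from the problem, as long as $\alpha_0<\alpha$.

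\begin{theorem} \label{th:uniform}
If $\alpha_0<\alpha$, then $\cE(T,\cU_n)\le C/T$ for all $n,T\ge1$. This is attained by the same algorithm as in Theorem \ref{th:pointwise}.
\end{theorem}

The threshold is sharp, already for very simple models. Call a symmetric matrix $A$ \emph{$\Delta$-sparse} if each row has at most $\Delta$ nonzero off-diagonal entries. Let $\cS(A)$ be the set of $V\in\cV_n$ of the form
\[
V(x)=\frac12\,x\cdot Ax+\sum_{i=1}^n\phi_i(x_i),\qquad \phi_i=0\ \text{ outside }[0,1].
\]
An algorithm for $\cS(A)$ knows all of the interactions. Only the functions $\phi_i$ are unknown.

\begin{theorem} \label{th:threshold}
{\ }
\begin{enumerate}[(i)]
\item Suppose $\alpha_0>\alpha$. There exist $\Delta$, $n_0$, and $c>0$, depending only on $(\alpha,\beta,\alpha_0)$, with the following property. For each $n\ge n_0$ there is a $\Delta$-sparse matrix $A$ such that $\cS(A)\subset\cU_n$ and
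\[
\cE(T,\cS(A))\ge n^{c},\qquad \cE_\TV(T,\cS(A))\ge\frac18,\qquad\text{for }1\le T\le\frac{c\log n}{\log\log n}.
\]
\item Let $n\ge3$, and let $A$ be any $\Delta$-sparse matrix. There is an algorithm which, for every $V\in\cS(A)$, makes at most $C\log n/\log\log n$ queries and outputs a vector whose law is within $n^{-3}$ of $\pi$ in total variation. With this number $T$ of queries, $\cE(T,\cS(A))\le Cn^{-1/2}$. Here $C$ depends only on $(\alpha,\beta,\Delta)$.
\end{enumerate}
\end{theorem}

Part (i) also bears on the sparse setting of \cite[Theorem 1.2]{LZ}, which limits the exponential growth rate of the interaction graph. Bounded degree alone does not give a dimension-free cost, for any algorithm.

We do not settle the critical case $\alpha_0=\alpha$, the exact cost over the full class $\cU_n$ when $\alpha_0>\alpha$, or the decay of $\cE(T,\cP_n)$ for $T\gg\sqrt{\log n}$. Our upper bounds assume strong log-concavity, which \cite[Theorem 1.5]{LZ} does not.

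\subsection{Related literature and methods}

The negative results on delocalization that we know of concern LMC itself. The first is the rotated product measure of \cite[Example 1.4]{CCNW1}, and a related example for ridge potentials appears in \cite{CPW}. The tree in Section \ref{se:threshold} borrows from the former the idea of adding many small errors in the mean. On the positive side, \cite[Theorem 1.4]{CCNW2} bounds the $W_{2,\ell^\infty}$ bias of unadjusted Hamiltonian and underdamped Langevin samplers by $O(h\sqrt{\log n})$, under (P) with $\alpha_0/\alpha$ a small constant. Theorem \ref{th:pointwise} shows that no change of integrator, and no Metropolis correction, can bring the cost below order $\sqrt{\log n}$.

Lower bounds against all algorithms are known for sampling the whole vector. At constant condition number, Gaussian targets require order $\log n$ first-order queries \cite{CDLLN}. General targets require $\exp(c\log^{1/3}n)$ queries \cite{ZS}, while $n^{o(1)}$ suffice \cite{OAI}. Those lower bounds use rotation-invariant random ensembles and impose no condition like (P) or (U). We are not aware of earlier dimension-dependent query lower bounds for weakly interacting targets.

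Several of our tools are classical. Hiding signed bumps from an algorithm goes back to Bakhvalov \cite{Bakhvalov}. Lemma \ref{le:twopoint} is the method of two fuzzy hypotheses \cite{Tsybakov}. Lemma \ref{le:code} combines the Gilbert--Varshamov argument with the construction of $k$-wise independent bits from linear codes \cite{ABI}. The new ingredients are the use of a code to move the maximum of a product measure, and Lemma \ref{le:hide}, which shows that exact function values do not expose the code.

Pedrotti and Whalley \cite{PW} proved that the $W_2$ bias of LMC is of first order in $h$ without assumptions on third derivatives, by exploiting cancellation among local errors at stationarity. Section \ref{se:coupling} obtains this cancellation coordinatewise from the Lyons--Zheng decomposition \cite{LyonsZheng}, and combines it with the one-step contraction of \cite[Section 5]{LZ}, credited there to Yifan Chen. Decreasing the step size to save a logarithm is standard; see \cite{DK}. The algorithm in Theorem \ref{th:threshold}(ii) rests on the Gibbs sampler bound of \cite{ALZ}. It uses a Poisson acceptance test in the spirit of \cite{BR,CCDR} and an asynchronous schedule in the spirit of \cite{FHY}.

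\subsection{Organization of the rest of the paper}

Section \ref{se:first} collects the tools common to the proofs. Section \ref{se:pointwise} proves the lower bounds of Theorem \ref{th:pointwise}, and Section \ref{se:threshold} proves Theorem \ref{th:threshold}. Section \ref{se:coupling} analyzes LMC, which yields the upper bound of Theorem \ref{th:pointwise}, Theorem \ref{th:uniform}, and Corollary \ref{co:bias}.

\section{First steps of the proofs} \label{se:first}

Fix a smooth nondecreasing function $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$ and $\chi(1-x)=1-\chi(x)$. Then $\chi'$ is a probability density on $[0,1]$ with mean $1/2$.

Let $\nu\propto e^{-v}$ on $\R^k$, where $\nabla^2v\ge\alpha I$ and $v$ has minimizer $x_*$. Integration by parts and the Poincar\'e inequality give, respectively,
\begin{equation}
\int|x-x_*|^2\,d\nu\le\frac k\alpha,\qquad \mathrm{Var}_\nu(x_i)\le\frac1\alpha. \label{eq:moments}
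\end{equation}
A real random variable $Z$ is \emph{$s$-subgaussian} if $\E e^{tZ}\le e^{s^2t^2/2}$ for all $t\in\R$. This implies $\E Z^2\le s^2$ and $\E e^{Z^2/4s^2}\le\sqrt2$. By Jensen's inequality, any $k$ such variables satisfy
\begin{equation}
\E\max_{i\le k}Z_i^2\le4s^2\log(2k). \label{eq:maximal}
\end{equation}

Both lower bounds will come from the next lemma. We extend every algorithm arbitrarily to answers that are inconsistent with the class $\cC$.

\begin{lemma} \label{le:twopoint}
Let $V_0$ and $V_1$ be random potentials, and let $I_0$ and $I_1$ be half-lines at distance $D>0$ from each other. Suppose the following hold.
\begin{enumerate}[(a)]
\item For every $T$-query algorithm, the laws of its output under $V_0$ and under $V_1$, averaged over the potential, are within $1/8$ in total variation.
\item For $b=0,1$, with probability at least $7/8$, the potential $V_b$ lies in $\cC$ and its target satisfies $\pi^1(I_b)\ge7/8$.
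\end{enumerate}
Then $\cE(T,\cC)\ge D/8$ and $\cE_\TV(T,\cC)\ge1/8$.
\end{lemma}
\begin{proof}
Take a $(1/D)$-Lipschitz function $f:\R\to[0,1]$ equal to $b$ on $I_b$. Given an algorithm, let $e:=\sup_{V\in\cC}|\E f(Z)-\int f\,d\pi^1|$. By (b), the mean of $f(Z)$ is at most $1/4+e$ under $V_0$ and at least $3/4-e$ under $V_1$. By (a), $1/2-2e\le1/8$, so $e\ge1/8$. The worst-case error of the algorithm is at least $e$ in total variation and at least $De$ in $W_2$.
\end{proof}

A law on $\{\pm1\}^m$ is \emph{$k$-wise uniform} if any $k$ of the coordinates are independent fair signs.

\begin{lemma} \label{le:inspect}
Let $\sigma\in\{\pm1\}^{N\times m}$ have iid rows with a $k$-wise uniform law $P$. Suppose a deterministic procedure adaptively inspects at most $T$ entries of each row. If $k\ge T$, the law of its observations does not depend on $P$. If $k\ge T+1$, then conditionally on its observations, the rows are independent and every uninspected entry has mean zero.
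\end{lemma}
\begin{proof}
A possible sequence of observations determines the set $S$ of inspected positions and their values. This sequence occurs if and only if $\sigma$ takes those values on $S$. That event is a product over the rows, it involves at most $T$ entries of each, and it has probability $2^{-|S|}$. Both claims follow.
\end{proof}

\section{Proof of the lower bound in the pointwise case} \label{se:pointwise}

The scales in the construction are as follows. We divide an interval $[0,R]$, with $R\asymp\sqrt{\log n}$, into $m\asymp T$ cells of width $w=R/m$. A bounded change in the second derivative can raise or lower a potential by order $w^2$ across each cell, and hence by order $wR$ in total. A Gaussian potential has slope of order $R$ in the range where the maximum of $n$ samples lies. Lowering the potential across every cell can therefore move this maximum by order $w$. We will compare an instance in which a few coordinates are lowered across every cell with one in which no coordinate comes close to this.

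\subsection{Two laws on strings of signs}

Throughout this section, $m:=10(T+1)$.

\begin{lemma} \label{le:code}
There is a $(T+1)$-wise uniform law $P_0$ on $\{\pm1\}^m$ under which $\sum_j\sigma_j\le0.8m$ almost surely.
\end{lemma}
\begin{proof}
Let $\mathsf B\subset\mathbb F_2^m$ be the set of vectors with at most $m/10$ ones. The binary entropy of $1/10$ is less than $1/2$, so $|\mathsf B|<2^{m/2}$. Let $\mathsf C$ be a maximal subspace with $\mathsf C\cap\mathsf B=\{0\}$. Maximality implies $\mathsf C+\mathsf B=\mathbb F_2^m$, so $|\mathsf C|>2^{m/2}>|\mathsf B|$. The subspace $\mathsf C^\perp$ has $|\mathsf C|$ cosets, and thus one of them is disjoint from $\mathsf B$. Let $v$ be uniform on that coset, and set $\sigma_j=(-1)^{v_j}$. More than $m/10$ of the signs are negative. A nonzero $u\in\mathsf B$ does not lie in $\mathsf C=(\mathsf C^\perp)^\perp$, so $\E(-1)^{u\cdot v}=0$. Thus every nonempty product of at most $T+1$ signs has mean zero, as required.
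\end{proof}

Given $\delta,\eta\in(0,1)$, let
\[
P_1:=(1-\delta)P_0+\delta\,\mathrm{Unif}(\{\pm1\}^m).
\]
Under \emph{hypothesis} $b\in\{0,1\}$, denoted $\PP_b$, the array $\sigma\in\{\pm1\}^{N\times m}$ has iid rows with law $P_b$. The array $\xi\in\R^{N\times m}$ is standard Gaussian and independent of $\sigma$, and
\[
\theta:=\sigma+\eta\,\xi .
\]
We use the Euclidean norm and inner product on arrays.

\subsection{Hiding the function values}

The derivatives of our potential will reveal one entry in each row of $\theta$. Its value, however, will reveal a sum of many entries. The noise $\xi$ is there to mask these sums.

A \emph{tester} is a deterministic procedure with $T$ rounds. In round $t$, based on its earlier observations, it picks one position in each row and an array $L_t\in\{0,1\}^{N\times m}$. It then observes $\sigma$ and $\xi$ at the chosen positions, as well as the number $\langle L_t,\theta\rangle$. Its \emph{record} $\tau$ is the list of all its observations.

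\begin{lemma} \label{le:hide}
For every tester, the laws of $\tau$ under $\PP_0$ and $\PP_1$ are within total variation distance
\[
C\eta^{-1}m^{5/2}\sqrt{\delta\log(Nm)},
\]
where $C$ is a universal constant.
\end{lemma}
\begin{proof}
Let $S$ be the set of positions inspected during the run. Let $\Pi$ be the orthogonal projection onto the span of $L_1\mathbf 1_{S^c},\ldots,L_T\mathbf 1_{S^c}$. The pair $(S,\Pi)$ is a function of the record and takes finitely many values. Induction over the rounds shows the following.
\begin{enumerate}
\item[($*$)] Suppose $(\sigma,\xi)$ produces $(S,\Pi)$. If $(\sigma',\xi')$ agrees with $(\sigma,\xi)$ on $S$, and $\Pi(\sigma'+\eta\xi')=\Pi(\sigma+\eta\xi)$, then $(\sigma',\xi')$ produces the same record.
\end{enumerate}

\emph{Step 1: A change of variables.}
For a fixed set $S$ with at most $T$ positions per row, define a law $K_S$ on pairs $(\sigma,\sigma')$ as follows. Draw $\sigma\sim P_0^{\otimes N}$. Independently for each row, with probability $\delta$, replace its entries outside $S$ by fresh fair signs. Call the result $\sigma'$. The entries of $\sigma$ on $S$ are already independent fair signs, so $\sigma'\sim P_1^{\otimes N}$.

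Let $\gamma$ be the standard Gaussian density, and let $F$ be a set of records. Write $G_{S,\Pi}$ for the set of inputs that produce $(S,\Pi)$ and a record in $F$. Then
\[
\PP_1(\tau\in F)=\sum_{S,\Pi}\sum_{\sigma,\sigma'}K_S(\sigma,\sigma')\int\mathbf 1_{G_{S,\Pi}}(\sigma',\xi')\,\gamma(\xi')\,d\xi' .
\]
In each term substitute $\xi'=\xi+\zeta$, where
\[
\zeta:=\eta^{-1}\Pi(\sigma-\sigma').
\]
Both $\zeta$ and $\sigma-\sigma'$ vanish on $S$, and $\Pi(\sigma'+\eta\xi')=\Pi(\sigma+\eta\xi)$. Applying ($*$) in both directions gives $\mathbf 1_{G_{S,\Pi}}(\sigma',\xi')=\mathbf 1_{G_{S,\Pi}}(\sigma,\xi)$. Therefore
\[
\PP_1(\tau\in F)=\E\Big[\mathbf 1_{\{\tau\in F\}}\,e^{-\langle\xi,\zeta\rangle-|\zeta|^2/2}\Big].
\]
Here and for the rest of the proof, $\E$ refers to running the tester under $\PP_0$, and then generating $\sigma'$ as above from $\sigma$ and the resulting set $S$. Since $e^{-x}\ge1-x$ and $\zeta=\Pi\zeta$,
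\begin{equation}
\PP_0(\tau\in F)-\PP_1(\tau\in F)\le\big(\E|\Pi\xi|^2\,\E|\zeta|^2\big)^{1/2}+\tfrac12\E|\zeta|^2. \label{eq:tvbound}
\end{equation}

\emph{Step 2: We claim that $\E|\Pi\xi|^2\le T^2$.}
Condition on $\sigma$. Define $(S_t,\Pi_t)$ like $(S,\Pi)$, using only the first $t$ rounds, and let $E_t:=\R^{S_t}\oplus\mathrm{range}(\Pi_t)$. These subspaces increase with $t$. After round $t$ the tester has observed exactly the projection of $\xi$ onto $E_t$, and $E_t$ is determined by the first $t-1$ rounds. By induction, given the first $t-1$ rounds, the projection $\xi^\perp$ of $\xi$ onto $E_{t-1}^\perp$ is a standard Gaussian in that subspace. As $\Pi_t$ annihilates $\R^{S_{t-1}}$, we have $\Pi_t\xi=\Pi_t\Pi_{t-1}\xi+\Pi_t\xi^\perp$. Since $\Pi_t$ has rank at most $t$,
\[
\E|\Pi_t\xi|^2\le\E|\Pi_{t-1}\xi|^2+t .
\]
Summing over $t$ proves the claim.

\emph{Step 3: We claim that $\E|\Pi\sigma|^2\le Cm^3\log(Nm)$.}
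Condition on $\xi$. For each $k\in\{-Nm,\ldots,Nm\}^T$, consider the modified run in which the sum in round $t$ is reported to be $k_t+\eta\langle L_t,\xi\rangle$. Let $e^{k,1},\ldots,e^{k,T}$ be an orthonormal basis for the range of the resulting projection, chosen as a function of that projection and padded with zeros.

This run depends on $\sigma$ only through the inspected entries, and each $e=e^{k,t}$ vanishes on those entries. By Lemma \ref{le:inspect}, conditionally on the record of this run, $\langle e,\sigma\rangle$ is a sum over the rows of independent centered terms. The $i$th term is bounded by $\sqrt m\,|e_i|$, where $e_i$ is the $i$th row of $e$. By Hoeffding's lemma, $\langle e,\sigma\rangle$ is $\sqrt m$-subgaussian. The true run coincides with one of the modified runs, so \eqref{eq:maximal} gives
\[
\E|\Pi\sigma|^2\le T\,\E\max_{k,t}\langle e^{k,t},\sigma\rangle^2\le4mT\log\big(2T(2Nm+1)^T\big)\le Cm^3\log(Nm).
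\]

\emph{Step 4: Conclusion.}
Given $(\sigma,\xi)$, the array $\sigma-\sigma'$ has mean $\delta\sigma\mathbf 1_{S^c}$. Its rows are independent, and each has mean squared norm at most $4\delta m$. Its covariance is thus at most $4\delta m$ times the identity. By Step 3,
\[
\E|\zeta|^2\le\eta^{-2}\big(\delta^2\,\E|\Pi\sigma|^2+4\delta mT\big)\le C\eta^{-2}\delta m^3\log(Nm).
\]
If $\E|\zeta|^2\le1$, then \eqref{eq:tvbound} and Step 2 bound the total variation distance by $m(\E|\zeta|^2)^{1/2}$. Otherwise the same bound is trivial.
\end{proof}

\subsection{The hard potentials}

Let $a:=(\alpha+\beta)/2$ and $N:=n-1$. Let $\epsilon\in(0,a-\alpha]$ be a constant, to be fixed in Lemma \ref{le:class}. Set
\[
R:=\sqrt{\frac{\log n}{a}},\quad w:=\frac Rm,\quad \ell:=\frac{\epsilon w}{400a},\quad \Gamma:=\epsilon wR,\quad \eta:=\frac1{\log n},\quad\delta:=\frac1{(\log n)^6}.
\]
Assume $1\le T\le c_0\sqrt{\log n}$. Then $\log n\ge c_0^{-2}$ and $w\ge1/(20c_0\sqrt a)$. We choose $c_0$ last, and small, so we may assume that $m\le\sqrt{\log n}$ and that $n$ and $w$ exceed any given constants. In particular,
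\begin{equation}
\sqrt{\log n}\le\Gamma\le\tfrac1{20}\log n,\qquad m\le0.01\,\Gamma,\qquad 2\epsilon\ell^2\le0.01\,\Gamma. \label{eq:scales}
\end{equation}

We first choose the level that will separate the two maxima. The function $\Phi(t):=\int_t^\infty e^{-ay^2/2}dy$ satisfies the Mills ratio bounds
\[
\frac{e^{-at^2/2}}{at+1/t}\le\Phi(t)\le\frac{e^{-at^2/2}}{at},\qquad t>0.
\]
They show that $N\Phi(t)e^{0.9\Gamma}$ is larger than $1$ at $t=R$ and smaller than $1$ at $t=2R$. They also give $-(\log\Phi)'\le4aR$ on $[R,3R]$. Since $8aR\ell=0.02\,\Gamma$, there exists $s\in[R,2R]$ with
\begin{equation}
N\Phi(s)=e^{-0.9\Gamma},\qquad N\Phi(s+2\ell)\ge e^{-0.92\Gamma}. \label{eq:level}
\end{equation}

Next we smooth the maximum. Let $U_1,\ldots,U_N$ be iid with density $\chi'$, and for $y\in\R^N$ define
\[
M(y):=\E\max_i(y_i-U_i),\qquad g(y):=\chi\Big(M\Big(\frac{y-s\mathbf 1}{\ell}\Big)\Big).
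\]
The function $M$ is smooth, and $\max_iy_i-1\le M(y)\le\max_iy_i$. Hence
\begin{equation}
g(y)=0\ \text{ if }\max_iy_i\le s,\qquad g(y)=1\ \text{ if }\max_iy_i\ge s+2\ell. \label{eq:gate}
\end{equation}
Finally, write $x=(z,y)\in\R\times\R^N$ and define
\begin{align*}
v_i(t)&:=\frac a2t^2-\epsilon w^2\sum_{j=1}^m\theta_{ij}\,\chi\Big(\frac tw-j+1\Big),\\
V_\theta(z,y)&:=\frac a2z^2+\sum_{i=1}^Nv_i(y_i)-\epsilon\ell^2\sin(z/\ell)\,g(y).
\end{align*}

\begin{lemma} \label{le:class}
There is a choice of $\epsilon$, depending only on $(\alpha,\beta,\alpha_0)$, such that $V_\theta\in\cP_n$ and $\alpha\le v_i''\le\beta$ whenever $\max_{i,j}|\theta_{ij}|\le2$.
\end{lemma}
\begin{proof}
The derivative $\partial_iM(y)$ is the probability that $i$ attains the maximum, that is,
\[
\partial_iM(y)=\E\,\chi\Big(y_i-\max_{j\ne i}(y_j-U_j)\Big).
\]
So $\nabla M$ is a probability vector, $0\le\partial_{ii}M\le\|\chi'\|_\infty$, and $\partial_{ij}M\le0$ for $j\ne i$. Adding a multiple of $\mathbf 1$ to $y$ does not change $\partial_iM$, so $\sum_j\partial_{ij}M=0$. It follows that $\sum_j|\partial_{ij}M|\le2\|\chi'\|_\infty$. By the chain rule,
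\[
\ell\sum_i|\partial_ig|\le\|\chi'\|_\infty,\qquad \ell^2\sum_j|\partial_{ij}g|\le\|\chi''\|_\infty+2\|\chi'\|_\infty^2 .
\]
At each point at most one cell contributes to $v_i''$, so $|v_i''-a|\le2\epsilon\|\chi''\|_\infty$. Thus $|v_i''-a|$ and all absolute row sums of $\nabla^2V_\theta-aI$ are at most $C_\chi\epsilon$, for a constant $C_\chi\ge1$ depending only on $\chi$. The operator norm of a symmetric matrix is at most its largest absolute row sum, so we may take $\epsilon=\min(\alpha_0,a-\alpha)/C_\chi$. Lastly, $\nabla V_\theta(0)=0$, because $v_i'(0)=0$ and $g$ vanishes near the origin.
\end{proof}

This lemma is where (P) differs from (U). Each $y_i$ influences $z$ at order $\epsilon$ somewhere, but only where it is close to being the largest coordinate.

\subsection{The first marginal}

For $b\in\{0,1\}$, define the probability measure
\[
\nu_b(dz)\propto\exp\Big(-\frac a2z^2+b\,\epsilon\ell^2\sin(z/\ell)\Big)\,dz .
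\]

\begin{lemma} \label{le:marginal}
If $c_0$ is small enough, then with $\PP_b$-probability at least $7/8$ we have $V_\theta\in\cP_n$, and the first marginal of $\pi\propto e^{-V_\theta}$ is within $1/16$ of $\nu_b$ in total variation.
\end{lemma}
\begin{proof}
Outside an event of probability $2Nm\,e^{-(\log n)^2/800}$, we have $\max_{i,j}|\eta\xi_{ij}|\le0.05$. Assume this from now on, so that Lemma \ref{le:class} applies. Let $\mu_i\propto e^{-v_i}$ and $\mu:=\bigotimes_i\mu_i$. Since $\alpha t^2/2\le v_i(t)\le\beta t^2/2$, the normalizing constant of $\mu_i$ is bounded above and below. Writing $\bar\theta_i:=m^{-1}\sum_j\theta_{ij}$, we have $v_i(t)=at^2/2-\Gamma\bar\theta_i$ for $t\ge R$, and so
\begin{equation}
c\,e^{\Gamma\bar\theta_i}\Phi(t)\le\mu_i([t,\infty))\le C\,e^{\Gamma\bar\theta_i}\Phi(t),\qquad t\ge R. \label{eq:tail}
\end{equation}

Under $\PP_0$, every row has $\bar\theta_i\le0.85$. By \eqref{eq:level}, \eqref{eq:gate}, and \eqref{eq:tail},
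\[
\mu(g\ne0)\le CN\Phi(s)e^{0.85\Gamma}=Ce^{-0.05\Gamma}.
\]
Under $\PP_1$, the number of rows of $\sigma$ with only plus signs is binomial with mean $N\delta2^{-m}$. This mean tends to infinity with $n$, because $m\le\sqrt{\log n}$. With probability tending to one, there are thus at least $N\delta2^{-m-1}$ such rows, and each has $\bar\theta_i\ge0.95$. In that case
\[
\mu(g\ne1)\le\exp\Big(-\sum_i\mu_i([s+2\ell,\infty))\Big)\le\exp\big(-c\,\delta2^{-m}e^{0.03\Gamma}\big)\le\exp\big(-e^{0.01\Gamma}\big),
\]
where the last step holds for large $n$ by \eqref{eq:scales}.

The coupling term in $V_\theta$ is bounded by $\epsilon\ell^2$. The $y$-marginal of $\pi$ therefore has density at most $e^{2\epsilon\ell^2}\le e^{0.01\Gamma}$ with respect to $\mu$. In both cases $\pi(g\ne b)\le1/16$ for large $n$. Given any $y$ with $g(y)=b$, the conditional law of $z$ is exactly $\nu_b$.
\end{proof}

\subsection{Completing the lower bound}

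We apply Lemma \ref{le:twopoint}, taking $V_b$ to be $V_\theta$ under $\PP_b$.

The measures $\nu_0$ and $\nu_1$ are $\alpha$-strongly log-concave. Their modes are $0$ and $t_*\ell$, where $t_*>0$ solves $at_*=\epsilon\cos t_*$. By \eqref{eq:moments}, once $w$ is large, each puts mass at least $15/16$ within distance $D:=t_*\ell/3$ of its mode. With Lemma \ref{le:marginal}, this gives condition (b) for $I_0=(-\infty,D]$ and $I_1=[2D,\infty)$.

For condition (a), consider a query $(z,y)$. Let $j(i)\in[m]$ index a cell $[(j-1)w,jw]$ nearest to $y_i$. All derivatives of $V_\theta$ at $(z,y)$ are determined by the entries $\theta_{i,j(i)}$. The value $V_\theta(z,y)$ is determined by these entries and the sum $\sum_i\sum_{j<j(i)}\theta_{ij}$. Once its internal randomness is fixed, the algorithm can thus be simulated by a tester. By Lemma \ref{le:hide}, the two output laws are within total variation distance
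\[
C(\log n)^{1+5/4-3+1/2}=C(\log n)^{-1/4}\le1/8 .
\]
Since $D\ge c\sqrt{\log n}/T$, both lower bounds of Theorem \ref{th:pointwise} follow. \hfill\qedsymbol

\section{Proof of Theorem \ref{th:threshold}} \label{se:threshold}

\subsection{An amplifying tree}

Assume $\alpha_0>\alpha$. Fix $a\in(\alpha,\min(\beta,\alpha_0))$ and $\rho\in(1,\alpha_0/a)$. Choose an integer $d\ge\rho^2$ so large that
\[
a\Big(\rho+\frac{\rho+\rho^2}{d}\Big)\le\alpha_0,\qquad \alpha<a\Big(1-\frac\rho{\sqrt d}\Big)^2,\qquad a\Big(1+\frac\rho{\sqrt d}\Big)^2<\beta .
\]
Take the largest complete $d$-ary tree with at most $n$ vertices. Its depth satisfies $L\ge\log_dn-2$. Label its vertices by elements of $[n]$, with root $1$. Let $J_{ij}:=\rho/d$ if $j$ is a child of $i$, and $J_{ij}:=0$ otherwise. Define
\[
A:=a(I-J)^\top(I-J).
\]
A vertex interacts only with its children, its parent, and its siblings, so $A$ is $2d$-sparse. These three groups contribute at most $a\rho$, $a\rho/d$, and $a\rho^2/d$ to an absolute row sum. Hence $\cS(A)\subset\cU_n$. The rows of $J$ are orthogonal, so its operator norm is at most $\rho/\sqrt d$. The spectrum of $A$ thus lies in a compact subinterval of $(\alpha,\beta)$ which does not depend on $n$.

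\subsection{Hiding a parity in the leaves}

Now let $m:=T+1$, and let $\varphi$ be the density of $N(0,1/a)$. For $\sigma\in\{\pm1\}^m$, define
\[
\phi_\sigma(x):=-\log\bigg(1+\frac{\epsilon}{m^2\varphi(x)}\sum_{j=1}^m\sigma_j\,\chi'(mx-j+1)\bigg).
\]
This function vanishes outside $[0,1]$. The bumps occupy different cells, so for small $\epsilon$ we have $|\phi_\sigma''|\le C\epsilon$, uniformly in $m$. Give each leaf $i$ a string $\sigma_i$, and set
\[
V(x):=\frac a2|(I-J)x|^2+\sum_{\text{leaves }i}\phi_{\sigma_i}(x_i).
\]
Fix a constant $\epsilon\in(0,1)$ small enough that $V\in\cS(A)$ for all $m$ and all choices of strings.

Under the two hypotheses, the strings are iid with law $P_+$ or iid with law $P_-$, where $P_\pm$ is uniform on $\{\sigma:\prod_j\sigma_j=\pm1\}$. Both laws are $T$-wise uniform. The answer to a query, including the value of $V$, is determined by one sign of each string. By Lemma \ref{le:inspect}, the output of a $T$-query algorithm has the same law under both hypotheses. This is condition (a) of Lemma \ref{le:twopoint}.

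We next compute the mean $f(\sigma)$ of the probability density proportional to $\varphi e^{-\phi_\sigma}$. Each bump has mass $q:=\epsilon m^{-3}$, so with $\Sigma:=\sum_j\sigma_j$,
\[
f(\sigma)=\frac{q}{1+q\Sigma}\sum_{j=1}^m\sigma_j\,\frac{j-1/2}{m}.
\]
The laws $P_\pm$ are exchangeable and $qm<1$. Therefore
\[
\E_\pm f=\frac12\,\E_\pm\frac{q\Sigma}{1+q\Sigma}=\frac12-\frac12\int_0^\infty e^{-t}\,\E_\pm e^{-tq\Sigma}\,dt .
\]
Since $P_\pm$ has density $1\pm\prod_j\sigma_j$ with respect to the uniform law, $\E_\pm e^{-tq\Sigma}=\cosh^m(qt)\pm(-\sinh(qt))^m$. We conclude that
\begin{equation}
|\E_+f-\E_-f|=\int_0^\infty e^{-t}\sinh^m(qt)\,dt\ge q^m. \label{eq:gap}
\end{equation}

Fix the strings and let $X\sim\pi$. The coordinates of $(I-J)X$ are independent. The one at a leaf $i$ has mean $f(\sigma_i)$, and the others are centered. As $(I-J)^{-1}=\sum_kJ^k$, the mean of $X_1$ is $(\rho/d)^L\sum_if(\sigma_i)$, a sum over $d^L$ leaves. By \eqref{eq:moments}, $f^2\le1/\alpha$ and $\mathrm{Var}_\pi(X_1)\le1/\alpha$. Averaging over the strings, and using $\rho^2\le d$, we get
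\begin{equation}
\E_\pm\int\big(x-\rho^L\E_\pm f\big)^2\,\pi^1(dx)\le\frac1\alpha+\frac1\alpha\Big(\frac{\rho^2}{d}\Big)^L\le\frac2\alpha . \label{eq:rootconc}
\end{equation}
Let $G:=\rho^L|\E_+f-\E_-f|$ be the distance between the two centers. By \eqref{eq:rootconc}, the expected $\pi^1$-mass at distance more than $G/3$ from the relevant center is at most $18/(\alpha G^2)$. If $G\ge34/\sqrt\alpha$, this is at most $1/64$, and Markov's inequality gives condition (b) of Lemma \ref{le:twopoint} with $D=G/3$. Finally, \eqref{eq:gap} yields
\[
\log G\ge(\log_dn-2)\log\rho-m\log(m^3/\epsilon)\ge\frac{\log\rho}{2\log d}\,\log n,
\]
provided $n$ is large and $T\le c\log n/\log\log n$ with $c$ small. This proves part (i). \hfill\qedsymbol

\begin{remark}
The total variation bound is not caused by a poor starting point. Use instead the least depth $L$ for which $G\ge34/\sqrt\alpha$. The bound $\cE_\TV\ge1/8$ persists, and now $G\le34\rho/\sqrt\alpha$. The computation \eqref{eq:rootconc} applies at every vertex. Under both hypotheses, each coordinate is then within $O(1)$, in mean square, of a location known in advance.
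\end{remark}

\subsection{The matching algorithm}

We turn to part (ii), where constants depend on $(\alpha,\beta,\Delta)$. The plan is to simulate $O(\log n)$ steps of a Gibbs sampler in such a way that most updates need no query.

Color the graph of $A$ properly with $p\le\Delta+1$ colors. One step of the random scan Gibbs sampler picks a uniformly random color class and resamples it from its conditional law. By \cite[Theorem 3.2]{ALZ}, for any potential with $\alpha I\le\nabla^2V\le\beta I$ and any partition into $p$ blocks, such a step multiplies the relative entropy with respect to $\pi$ by at most $1-\alpha/(\beta p)$. Start from $N(0,I/\beta)$. Its relative entropy is at most $\frac n2\log(\beta/\alpha)$, since $\alpha|x|^2/2\le V(x)\le\beta|x|^2/2$. By Pinsker's inequality, the total variation error after $K=\lceil C\log n\rceil$ steps is at most $n^{-3}/2$. Draw the $K$ colors in advance.

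Sites of the same color are conditionally independent. Updating site $i$ means sampling from a density proportional to $\exp(-A_{ii}x^2/2-bx-\phi_i(x))$, where $b$ is a known function of the neighbors. Since $A$ is known, one gradient query lets every site $i$ evaluate $\phi_i'$ at a point of its own choice.

\emph{One update.}
Spend $k$ queries evaluating every $\phi_i'$ at $1/k,2/k,\ldots,1$. As $|\phi_i''|\le\beta$, this gives a known step function $\psi_i$, vanishing outside $[0,1]$, with $|\phi_i'-\psi_i|\le\epsilon:=\beta/k$. Let $\widehat\phi_i(x):=\int_0^x\psi_i$.

To update site $i$, propose $x$ from the conditional density with $\widehat\phi_i$ in place of $\phi_i$. Draw a Poisson process of rate $2\epsilon$ on $[0,1]$. At each of its points $s$, evaluate $\phi_i'(s)$, and keep the point with probability
\[
\frac{\epsilon+(\phi_i'(s)-\psi_i(s))\mathbf 1_{\{s<x\}}}{2\epsilon}.
\]
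Accept $x$ if no point is kept, and otherwise try again. The acceptance probability is $\exp(-\epsilon-\phi_i(x)+\widehat\phi_i(x))$, so the accepted value has exactly the desired law.

An attempt always succeeds if its Poisson process is empty. For the update of site $i$ in step $t$, draw the Poisson processes in advance, and let $N_{i,t}$ be their total number of points before the first empty one. Set $N_{i,t}=0$ if $i$ is not updated in step $t$. Given the colors, the variables $N_{i,t}$ are independent, and they bound the numbers of evaluations. Summing a geometric series gives, for $z:=1/(5\epsilon)$,
\begin{equation}
\E z^{N_{i,t}}\le\frac1{2-e^{2\epsilon z}}\le2. \label{eq:pgf}
\end{equation}

\emph{The schedule.}
Begin the update $(i,t)$ as soon as all updates $(j,t')$ have finished for which $t'<t$ and $j$ is equal or adjacent to $i$. Each query supplies one evaluation to every update in progress. This is possible because each site has at most one such update. Every update receives the same inputs as in the sequential Gibbs sampler, so the final state is the same.

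Tracing back through the updates that were waited for, we see that the number of queries is at most the maximum of $\sum_{t=1}^KN_{i_t,t}$ over all sequences $(i_t)$ whose consecutive terms are equal or adjacent. There are at most $n(\Delta+1)^K$ such sequences. For $k\ge5\beta$, \eqref{eq:pgf} shows that the probability of needing more than $k$ queries is at most
\[
n(2\Delta+2)^K(5\beta/k)^k .
\]
This is at most $n^{-3}/2$ for $k=\lceil C\log n/\log\log n\rceil$ with $C$ large. Stop after $2k$ queries in total, and output the origin if the simulation is unfinished. The total variation error is at most $n^{-3}$.

For the $W_2$ bound, project the first coordinate onto $[-n,n]$. Its law is then within $2n\cdot n^{-3/2}$ in $W_2$ of the projection of $\pi^1$. By \eqref{eq:moments}, the mean of $\pi^1$ is at most $\sqrt{n/\alpha}$ in absolute value. By Gaussian concentration, the projection moves $\pi^1$ by at most $Cn^{-1/2}$. \hfill\qedsymbol

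\section{Proof of the upper bounds for LMC via coupling} \label{se:coupling}

Assume $\lambda:=\alpha-\alpha_0>0$. We treat (P) and (U) together, by defining a norm on random vectors and a constant $\Lambda$ in each case:
\begin{align*}
\text{under (P):}&\qquad \|Z\|:=\big(\E\max_iZ_i^2\big)^{1/2}, & \Lambda&:=2\sqrt{\log(2n)},\\
\text{under (U):}&\qquad \|Z\|:=\max_i\big(\E Z_i^2\big)^{1/2}, & \Lambda&:=1.
\end{align*}
By \eqref{eq:maximal}, $\|Z\|\le s\Lambda$ whenever the coordinates of $Z$ are $s$-subgaussian.

Let $Q$ be a random matrix which is an average of Hessians of $V$, possibly dependent on $Z$. For $h\le1/\beta$, the $i$th coordinate of $(I-hQ)Z$ is at most $(1-\alpha h)|Z_i|+h\sum_{j\ne i}|Q_{ij}||Z_j|$ in absolute value. Under (P), take the maximum over $i$. Under (U), bound $|Q_{ij}|$ by $\sup|\partial_{ij}V|$ and use Minkowski's inequality. In both cases,
\begin{equation}
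\|(I-hQ)Z\|\le(1-\lambda h)\|Z\|. \label{eq:contraction}
\end{equation}
Taking $h=1/\beta$, and then using the triangle inequality, we also get
\begin{equation}
\|(\beta I-Q)Z\|\le(\beta-\lambda)\|Z\|,\qquad\|QZ\|\ge\lambda\|Z\|. \label{eq:Qbounds}
\end{equation}

\subsection{Cancellation of local errors}

Let $dY_t=-\nabla V(Y_t)dt+\sqrt2\,dB_t$ with $Y_0\sim\pi$, and define the local errors
\[
r_k:=\int_{kh}^{(k+1)h}\big(\nabla V(Y_t)-\nabla V(Y_{kh})\big)\,dt .
\]

\begin{lemma} \label{le:cancel}
For real numbers $c_0,\ldots,c_{K-1}$, each coordinate of $\sum_kc_kr_k$ is $s$-subgaussian, with $s^2=\beta^2h^3\sum_kc_k^2$.
\end{lemma}
\begin{proof}
The function $\partial_iV$ is a uniform limit of smooth $\beta$-Lipschitz functions. It suffices to prove the claim with one such function $f$ in place of $\partial_iV$ in the integrand. Let $\mathcal L$ be the generator of $Y$, and put
\[
M_t:=f(Y_t)-f(Y_0)-\int_0^t\mathcal Lf(Y_v)\,dv .
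\]
Define $\widehat M$ in the same way from the reversed path $(Y_{Kh-t})_{t\le Kh}$, which has the same law as $Y$. Each is a continuous martingale in the filtration of its own path, with quadratic variation growing at rate at most $2\beta^2$. The generator terms cancel in the identity
\[
2\big(f(Y_t)-f(Y_{kh})\big)=(M_t-M_{kh})-(\widehat M_{Kh-kh}-\widehat M_{Kh-t}).
\]
Integrate over $t\in[kh,(k+1)h]$. With $t_k:=(K-k-1)h$, the right-hand side becomes
\[
\int_{kh}^{(k+1)h}\big((k+1)h-t\big)\,dM_t-\int_{t_k}^{t_k+h}(t-t_k)\,d\widehat M_t .
\]
The weighted sum over $k$ is thus half the difference of two stochastic integrals, each with quadratic variation at most $\frac23\beta^2h^3\sum_kc_k^2$. Both integrals are $s$-subgaussian. By Cauchy--Schwarz, so is half their difference.
\end{proof}

\begin{proposition} \label{pr:LMC}
Let $h\le1/\beta$, and let $X$ follow \eqref{eq:LMC} with the same Brownian motion as $Y$. With $E_0:=\sqrt\beta\,\Lambda/\lambda$, we have
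\[
\|X_{kh}-Y_{kh}\|\le(1-\lambda h)^k\|X_0-Y_0\|+\beta hE_0,\qquad k\ge0.
\]
Moreover, $\|Y_0\|\le E_0$.
\end{proposition}
\begin{proof}
The error $e_k:=X_{kh}-Y_{kh}$ satisfies $e_{k+1}=(I-hQ_k)e_k+r_k$, where $Q_k$ is the average of $\nabla^2V$ over the segment from $Y_{kh}$ to $X_{kh}$. We compare it with the solution of a recursion with deterministic coefficients:
\[
Z_0:=0,\qquad Z_{k+1}:=(1-\beta h)Z_k+r_k .
\]
Since $\sum_{j\ge0}(1-\beta h)^{2j}\le1/(\beta h)$, Lemma \ref{le:cancel} gives $\|Z_k\|\le h\sqrt\beta\,\Lambda$. Subtracting the recursions,
\[
e_{k+1}-Z_{k+1}=(I-hQ_k)(e_k-Z_k)+h(\beta I-Q_k)Z_k .
\]
By \eqref{eq:contraction} and \eqref{eq:Qbounds},
\[
\|e_k-Z_k\|\le(1-\lambda h)^k\|e_0\|+\frac{\beta-\lambda}{\lambda}\,h\sqrt\beta\,\Lambda .
\]
Adding $\|Z_k\|$ proves the first claim.

For the second, we use the known fact that $\partial_iV(Y_0)$ is $\sqrt\beta$-subgaussian (see \cite[Section 5]{LZ} and its references). Indeed, integrating the inequality $e^{-V(x+v)}\ge e^{-V(x)-v\cdot\nabla V(x)-\beta|v|^2/2}$ over $x$ gives $\E e^{-v\cdot\nabla V(Y_0)}\le e^{\beta|v|^2/2}$. As $\nabla V(0)=0$, we have $\nabla V(Y_0)=QY_0$ for an average of Hessians $Q$. Then \eqref{eq:Qbounds} yields $\lambda\|Y_0\|\le\sqrt\beta\,\Lambda$.
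\end{proof}

\subsection{Proof of Theorem \ref{th:uniform} and the upper bound in Theorem \ref{th:pointwise}}

Start LMC at the origin. In stage $j=1,2,\ldots$, use the step size $h_j:=2^{-j}/\beta$ for $\lceil2/(\lambda h_j)\rceil$ steps. Let $E_j$ be the value of $\|X-Y\|$ at the end of stage $j$. Proposition \ref{pr:LMC} gives $E_j\le E_{j-1}/4+2^{-j}E_0$, so $E_j\le2^{1-j}E_0$ by induction.

The first $j$ stages use at most $6\cdot2^j\beta/\lambda$ queries. Stop after the last stage for which this is at most $T$, or stay at the origin if there is none. In either case the final iterate satisfies
\begin{equation}
\|X-Y\|\le\frac{24\beta E_0}{\lambda T}=\frac{24\,\beta^{3/2}}{(\alpha-\alpha_0)^2}\cdot\frac\Lambda T . \label{eq:final}
\end{equation}
Both norms dominate the $L^2$ norm of the first coordinate, and both claims follow. \hfill\qedsymbol

\subsection{Proof of Corollary \ref{co:bias}}

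For $h\le1/\beta$, the law of $X_{kh}$ converges to $\pi_h$ in $W_2$. Letting $k\to\infty$ in Proposition \ref{pr:LMC} gives the upper bound.

For the lower bound, let $K\ge1$ and consider the following algorithm. First run the scheme above with a budget of $\lceil1/(\beta h)\rceil$ queries. By \eqref{eq:final} and the upper bound just proved, the resulting law is within $Ch\sqrt{\log n}$ of $\pi_h$ in $W_{2,\ell^\infty}$. Then take $\lceil K/(\lambda h)\rceil$ steps of size $h$. By \eqref{eq:contraction} and synchronous coupling, this reduces the distance to $Ce^{-K}h\sqrt{\log n}$.

The algorithm makes at most $CK/h$ queries. If this number lies in the range of Theorem \ref{th:pointwise}, then
\[
\frac cK\,h\sqrt{\log n}\le\sup_{V\in\cP_n}W_2(\pi_h^1,\pi^1)+Ce^{-K}h\sqrt{\log n},
\]
with $c$ and $C$ independent of $K$. Fix $K$ so large that $Ce^{-K}\le c/(2K)$. The range condition then holds whenever $h\sqrt{\log n}$ exceeds a constant, which completes the proof. \hfill\qedsymbol

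\end{document}
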